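# FRONT PROPAGATION AND SHARP ITERATION NUMBERS OF SEMISMOOTH NEWTON METHODS FOR LAVRENTIEV-REGULARIZED STATE CONSTRAINED POISSON CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method for Lavrentiev-regularized state constrained control of the Poisson equation with smooth data is studied as the Lavrentiev parameter $\varepsilon$ tends to zero. The boundary of an overestimated active set is shown to move as a front. After $k$ steps it lies within $O(\sqrt\varepsilon)$ of the inner parallel surface at distance $k\sqrt\varepsilon$, as long as these surfaces remain smooth and satisfy explicit sign conditions. Asymptotically exact iteration numbers follow. For a constant desired state $y_d>0$, control cost $\alpha$, a small upper bound $y_b$ and the zero initial guess, a small fixed relative tolerance takes about $(24\alpha y_b/y_d)^{1/4}\varepsilon^{-1/2}$ steps on every smooth bounded domain. For such data on a ball the method is proved to converge, and a tolerance $\vartheta\le\varepsilon^2$ takes $L\varepsilon^{-1/2}+\frac12\log\frac1\varepsilon+O(\log\log\frac1\vartheta)$ steps, where $L$ is the distance the front has to travel.

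**Key words.** Boundary layers, front propagation, iteration complexity, Lavrentiev regularization, mesh independence, semismooth Newton method, state constraints.

**AMS subject classifications.** 35B25, 49K20, 49M15, 65K10.

## 1. Introduction.

The multipliers of pointwise state constraints are in general only measures, which obstructs the use of active set methods in function space. Lavrentiev regularization [10] removes this obstruction by mixing the control into the constraint. For the Poisson equation it leads to

$$
(P_\varepsilon)\qquad\begin{cases}\text{minimize }\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\\ \text{subject to } -\Delta y=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma,\\ \qquad\qquad\ \ y_a\le\varepsilon u+y\le y_b\ \text{ a.e. in }\Omega.\end{cases}
$$

Building on [5, 7], Hintermüller, Tröltzsch and Yousept [6] proved that a semismooth Newton method for such problems, including semilinear ones, is locally superlinear and mesh-independent for fixed $\varepsilon$. In their experiments the iteration number settles under mesh refinement, but at a value that depends on $\varepsilon$. On the finest mesh of their first example it is $6$, $10$ and $19$ for $\varepsilon=10^{-3}$, $10^{-3.5}$ and $10^{-4}$. Multiplied by $\sqrt\varepsilon$, these numbers become $0.19$, $0.18$ and $0.19$. This suggests the question treated here: *what is the mesh-independent iteration number, and what does the method do during these steps?*

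The deterioration for small $\varepsilon$ motivated the extrapolation techniques of [6, 8], and mesh dependence for $\varepsilon=0$ is well documented [1, 6]. The closest analytical work appears to be that of Papadopoulos and Hintermüller [11]. They prove that in discretized, unregularized obstacle problems nodes leave the active set layer by layer, and they observe a similar growth of the iteration numbers for state constraints. There the mesh provides the length scale. We know of no earlier result that identifies a limiting motion of the active sets, or the asymptotic iteration number, for $(P_\varepsilon)$.

We show that the boundary of an overestimated active set recedes in the normal direction by $\sqrt\varepsilon$ per step. To leading order, this speed is independent of $\alpha$, $y_d$ and the curvature. The reason is that at distance $\tau\sqrt\varepsilon$ inside the active set the multiplier is asymptotically proportional to $(\tau-1)e^{-\tau}$, which changes sign at $\tau=1$.

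The difficulty is to repeat this observation $\varepsilon^{-1/2}$ times. The iteration resembles the thresholding scheme of Merriman, Bence and Osher [9], but the underlying problem is of fourth order, and the comparison principle used in [3] is not available. We follow instead an idea of Strang [12] and combine an approximate trajectory of high order with $L^2$-stability of the linearized step. The central fact is that the amplification factor for oscillations of the front can be computed in closed form and lies in $(0,1]$.

Our results concern the linear state equation and smooth fronts satisfying the sign conditions of Definition 3.1. The example quoted above is semilinear and posed on a square, so it serves only as motivation.

Section 2 recalls the algorithm and gives estimates for arbitrary active sets. Section 3 analyzes one step, and section 4 establishes the motion of the front. In section 5 we verify the hypotheses for two classes of problems, derive the iteration numbers, and transfer them to fine meshes.

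## 2. Basics.

### 2.1. Assumptions and Notation.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Let $y_d\in C^\infty(\bar\Omega)$, $\alpha>0$ and $y_a<0<y_b$. We put

$$\delta=\sqrt\varepsilon\le1,\qquad \beta=1/\alpha,\qquad g=\beta(y_d-y_b).$$

We write $\|\cdot\|$ for $L^2$-norms. Generic positive constants $c$ are independent of $\delta$ and of the iteration index. The optimal control of $(P_\varepsilon)$ is $u_\varepsilon$, and $(\bar u,\bar y)$ solves $(P_0)$. The controls $(1-\varepsilon\Delta)^{-1}\bar u$ are feasible for $(P_\varepsilon)$ and tend to $\bar u$. Hence the usual lower semicontinuity argument gives $u_\varepsilon\to\bar u$ in $L^2(\Omega)$; cf. [6, Theorem 5.1].

A *smooth set* is a nonempty open set $E$ of class $C^\infty$ with $\bar E\subset\Omega$. We write $\Sigma=\partial E$ and $D=\Omega\setminus\bar E$. Points near $\Sigma$ are written as $x+t\nu(x)$, where $x\in\Sigma$ and the unit normal $\nu$ points into $E$. We set $\tau=t/\delta$. If $E$ ranges over a smooth family with compact parameter set, the functions constructed below depend smoothly on the parameter, and all estimates are uniform.

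### 2.2. Semismooth Newton algorithm.

As in [6], the unknown is $v=\varepsilon u+y$. It determines $y,p\in H_0^1(\Omega)$ by

$$-\varepsilon\Delta y+y=v,\qquad -\varepsilon\Delta p+p=y-y_d+\alpha\varepsilon^{-2}(y-v).$$

Set $C(v)=\varepsilon^2\beta p-y$. The gradient of the reduced objective is $\alpha\varepsilon^{-2}(v+C(v))$. Since $C$ is affine, [6, Algorithm 3.1] takes the following form.

**Algorithm 2.1.** *Given $v^k$, let $E^k=\{-C(v^k)>y_b\}$ and $E_a^k=\{-C(v^k)<y_a\}$. Determine $v^{k+1}$ by*

$$v^{k+1}=y_b\ \text{ on }E^k,\qquad v^{k+1}=y_a\ \text{ on }E_a^k,\qquad v^{k+1}+C(v^{k+1})=0\ \text{ elsewhere.}$$

Each step minimizes a strongly convex quadratic functional on a closed affine subspace and is therefore well-defined. The control belonging to $v^k$ is denoted by $u^k$.

For measurable $E$, let $v_E$ be the result of a step with upper active set $E$ and empty lower active set. *Starting from $E^0$* means $v^1=v_{E^0}$. We use the variables

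$$w=y_b-y,\qquad W=w/\varepsilon,\qquad P=-\varepsilon\beta p,\qquad m=P-W.$$

Then $u=\Delta w$, $-C(v)=y_b+\varepsilon m$ and $v+C(v)=\varepsilon(u-P)$. Thus $v_E$ is characterized by $P-u=\chi_Em$. Equivalently, $w=y_b$ and $P=0$ on $\Gamma$, and

$$\mathcal L_E(w,P):=\big(\Delta w-P+\chi_Em,\ \ \Delta P-\varepsilon^{-1}\chi_Em+\beta w\big)=(0,-g).\tag{2.1}$$

We mark the solution by the subscript $E$. As long as the lower active sets are empty, the algorithm reads

$$E^{k+1}=\{m_{E^k}>0\}.$$

### 2.3. Estimates for arbitrary active sets.

Any fixed power of $\delta$ would suffice in the next lemma.

**Lemma 2.1.** *For measurable $E$ and $q\in\{2,6\}$, the operator $\mathcal L_E:(W^{2,q}\cap H^1_0)^2\to(L^q)^2$ is invertible, and its inverse has norm at most $c\delta^{-16}$, uniformly in $E$. The inverse extends, with the same bound, to a map from the dual of $(H^2\cap H_0^1)^2$ to $(L^2)^2$.*

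*Proof.* Let $\mathcal L_E(w,P)=(f_1,f_2)$. Testing with $(-P,w)$ gives

$$\int_\Omega(1-\chi_E)P^2+\chi_EW^2+\beta w^2=\int_\Omega f_2w-f_1P.$$

Testing the second equation with $P$ gives $\|P\|\le c(\varepsilon^{-2}\|w\|+\|f_2\|)$. Together these yield $\|w\|+\|P\|\le c\varepsilon^{-4}(\|f_1\|+\|f_2\|)$.

Now apply elliptic regularity in $L^2$ and, using $H^2\subset L^\infty$, in $L^6$. Each application costs at most a factor $\varepsilon^{-2}$. Existence follows from the Fredholm alternative. The form $\int\mathcal L_E(w,P)\cdot(P',w')$ is symmetric, so transposition gives the last claim. ∎

For two sets $E,F$, the difference $d=(w_E-w_F,P_E-P_F)$ satisfies

$$\mathcal L_Fd=(\chi_F-\chi_E)m_E\,(1,-\varepsilon^{-1}),\qquad \mathcal L_Ed=(\chi_F-\chi_E)m_F\,(1,-\varepsilon^{-1}).\tag{2.2}$$

The second identity implies

$$\|w_E-w_F\|_{W^{2,6}}+\|m_E-m_F\|_{C^1(\bar\Omega)}\le c\delta^{-20}\|(\chi_F-\chi_E)m_F\|_{L^6}.\tag{2.3}$$

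## 3. A single Newton step.

For a smooth set $E$, let $z_E\in C^\infty(\bar D)$ solve the coercive problem

$$\Delta^2z+\beta z=-g\ \text{ in }D,\qquad z=\partial_tz=0\ \text{ on }\Sigma,\qquad z=y_b,\ \ \Delta z=0\ \text{ on }\Gamma.\tag{3.1}$$

We extend $z_E$ by zero to $E$. Then $y_b-z_E$ is the optimal state under the equality constraint $y=y_b$ on $E$. On $\Sigma$ we define, from the side of $D$,

$$M=\Delta z_E,\qquad S=-\partial_t\Delta z_E.$$

**Definition 3.1.** *A smooth set $E$ is* receding *if*

(i) $g>0$ *on* $\bar E$;

(ii) $0<z_E<y_b-y_a$ *on* $\bar D\setminus\Sigma$;

(iii) $M>0$ *on* $\Sigma$.

These conditions do not involve $\varepsilon$ and persist under small smooth perturbations of $E$. They say that the state is feasible but held at the bound on too large a set.

By a *layer function* we mean $e^{-\tau}$ times a polynomial in $\tau$ with coefficients in $C^\infty(\Sigma)$. Let $\zeta(t)$ be a fixed cutoff supported in the tubular neighborhood of $\Sigma$ and equal to one near $t=0$. Put $g_{2i+2}=\Delta^ig$ for $i\ge0$, and $g_j=0$ for all other $j$. The symbol $\sim$ means that, for every $N$, the remainder is $O(\delta^N)$ in $C^1$ once enough terms are kept.

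**Lemma 3.1.** *For every smooth set $E$ there are $w_j\in C^\infty(\bar D)$ and layer functions $W_j,P_j$, $j\ge0$, such that*

$$
\begin{aligned}
&w_E\sim\sum\delta^jw_j,&&P_E\sim\sum\delta^j\Delta w_j&&\text{in }\bar D,\\
&W_E\sim\sum\delta^j\zeta W_j,&&P_E\sim\sum\delta^j(\zeta P_j+g_j)&&\text{in }\bar E.
\end{aligned}
$$

*The leading terms are $w_0=z_E$, $W_0=2Me^{-\tau}$ and $P_0=M(1+\tau)e^{-\tau}$.*

*Proof.* We use the boundary layer method of [13]. In $D$, system (2.1) reads $P=\Delta w$, $\Delta^2w+\beta w=-g$. In $E$ it reads

$$(1-\varepsilon\Delta)W=0,\qquad(1-\varepsilon\Delta)P=(1+\beta\varepsilon^2)W+\varepsilon g.\tag{3.2}$$

The series $\sum\delta^jg_j$ accounts for the term $\varepsilon g$. Near $\Sigma$,

$$\varepsilon\Delta=\partial_\tau^2+\delta H(x,\delta\tau)\partial_\tau+\delta^2\Delta_{(\delta\tau)},\tag{3.3}$$

where $H$ is smooth and $\Delta_{(t)}$ is the Laplace–Beltrami operator of the parallel surface at distance $t$.

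After Taylor expansion in $\delta$, (3.2) requires that $(1-\partial_\tau^2)W_j$ and $(1-\partial_\tau^2)P_j-W_j$ equal layer functions which depend linearly on the $W_i,P_i$ with $i<j$. This system has a solution in layer functions, unique up to adding

$$\big(ae^{-\tau},\ (b+a\tau/2)e^{-\tau}\big),\qquad a,b\in C^\infty(\Sigma).\tag{3.4}$$

Hence $P_j$ and $\partial_\tau P_j$ can be prescribed at $\tau=0$, and they determine the solution.

Continuity of $w$, $P$ and their normal derivatives requires, on $\Sigma$,

$$
\begin{aligned}
w_j&=W_{j-2},&\partial_tw_j&=\partial_\tau W_{j-1},\\
P_j&=\Delta w_j-g_j,&\partial_\tau P_j&=\partial_t(\Delta w_{j-1}-g_{j-1}).
\end{aligned}\tag{3.5}
$$

Terms with negative index are zero. The first line gives $w_0=z_E$. For $j\ge1$ it determines $w_j$ as the solution of $\Delta^2w_j+\beta w_j=0$ with $w_j=\Delta w_j=0$ on $\Gamma$. The second line then determines $W_j$ and $P_j$. For $j=0$ we obtain (3.4) with $b=M$ and $a=2M$.

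Sufficiently long partial sums satisfy (2.1) in $E$ and in $D$ up to an arbitrarily high power of $\delta$. Their jumps $J_0$, and the jumps $J_1$ of their normal derivatives, are equally small in $C^2(\Sigma)$. Subtracting $\chi_E\zeta(J_0+tJ_1)$ removes the jumps, and Lemma 2.1 with $q=6$ finishes the proof. ∎

**Lemma 3.2.** *If $E$ is receding and $\delta$ is small, then the following hold.*

(a) *For $0\le\tau\le2$ we have $m_E=M(\tau-1)e^{-\tau}+O(\delta)$ and $\delta\nabla m_E=M(2-\tau)e^{-\tau}\nu+O(\delta)$.*

(b) *$m_E\le-c$ on $D\cup\{0\le\tau\le\frac12\}$, and $m_E\ge c\delta^2$ on $E\setminus\{\tau<\frac32\}$.*

(c) *$y_b+\varepsilon m_E\ge y_a+c$ in $\Omega$, and $\|\Delta w_E-\Delta z_E\|\le c\delta^{1/2}$.*

*Proof.* Claims (a) and (c) follow directly from Lemma 3.1 and Definition 3.1(ii).

For $\frac32\le\tau\le4|\log\delta|$, the positive term $M(\tau-1)e^{-\tau}$ dominates the other layer terms. In the rest of $E\setminus\{\tau<\frac32\}$ all layer terms are $O(\delta^3)$. In both regions $m_E\ge\varepsilon g-c\delta^3$.

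In $D$, Taylor expansion and (3.5) give

$$-\varepsilon m_E=w_E-\varepsilon P_E=M\big(\tfrac12t^2+2\delta|t|+\delta^2\big)+O\big((|t|+\delta)^3\big).$$

This is at least $c\delta^2$ in a fixed collar of $\Sigma$. Outside the collar, $-\varepsilon m_E=z_E+O(\delta)\ge c$. ∎

## 4. Front propagation principle.

Let $E_0$ be a smooth set, and let $r$ be the signed distance from $\partial E_0$, positive inside. Put $E_s=\{r>s\}$ and $z_s=z_{E_s}$.

**Assumption 4.1.** *For some $T>0$, the function $r$ is smooth near $\{0\le r\le T\}$, and $E_s$ is receding for all $s\in[0,T]$.*

Near $\{0\le r\le T\}$ we use normal coordinates $(x,r)$ with $x\in\partial E_0$. For a function $\rho$ on $\partial E_0$, let $E[\rho]$ be the open set obtained from $E_0$ by moving its boundary to the graph $r=\rho(x)$. Thus $E[s]=E_s$.

**Theorem 4.1.** *Let Assumption 4.1 hold. Let $\rho^0$ be smooth on $\partial E_0\times[0,\delta_0]$ with $\rho^0(\cdot,0)=0$, and start Algorithm 2.1 from $E^0=E[\rho^0(\cdot,\delta)]$. Then, for small $\varepsilon$ and all $0\le k\le T/\sqrt\varepsilon$, the lower active sets are empty and $E^k=E[r_k]$ with $r_k\in C^1(\partial E_0)$. Moreover,*

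$$\|r_k-k\sqrt\varepsilon\|_{L^\infty}\le c\sqrt\varepsilon,\qquad\|u^{k+1}-\Delta z_{k\sqrt\varepsilon}\|\le c\,\varepsilon^{1/4}.$$

The proof rests on a consistency result and a stability result.

### 4.1. Approximate fronts.

The sets $E_s$ are receding for $s$ in an open interval $I\supset[0,T]$.

**Proposition 4.1.** *For every $N$ there is a smooth function $\rho(x,s,\delta)$, defined for $s\in I$, with $\rho(x,s,0)=s$ and $\rho(x,0,\delta)=\rho^0(x,\delta)$, such that the sets $F_s=E[\rho(\cdot,s,\delta)]$ satisfy*

$$m_{F_s}=O(\delta^N)\quad\text{on }\partial F_{s+\delta},\qquad0\le s\le T.$$

*Proof.* Take any smooth $\rho$ with the two prescribed values, for instance $s+\rho^0$. Let $X$ be the foot point on $\partial F_s$ of the point $(x,\rho(x,s+\delta,\delta))$, and let $\delta\tau$ be the distance between them. Both $X$ and $\tau$ are smooth in $(x,s,\delta)$, and $\tau=1+O(\delta)$.

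Apply Lemma 3.1 to the family $F_s$ with parameters $(s,\delta)$. The value of $m_{F_s}$ at this point is then $\mathcal R+O(\delta^N)$, where

$$\mathcal R=M(X)(\tau-1)e^{-\tau}+\sum_{i=1}^{N-1}\delta^i(P_i-W_i+g_i)$$

is smooth in $(x,s,\delta)$ and vanishes for $\delta=0$.

Suppose that $\mathcal R=\delta^j\mathcal R_j(x,s)+O(\delta^{j+1})$ with $j\ge1$, and replace $\rho$ by $\rho+\delta^j\rho_j(x,s)$. The signed distance from the graph of $\rho$ has the form

$$(r-\rho)\big[(1+|\nabla\rho|^2)^{-1/2}+(r-\rho)\,\mathcal S\big],$$

where $\mathcal S$ depends smoothly on the point and on the graph. At our point $\nabla\rho=O(\delta)$ and $r-\rho=O(\delta)$, so the bracket changes by $O(\delta^{j+1})$. Hence $\tau$ changes by $\delta^j\partial_s\rho_j+O(\delta^{j+1})$.

The point $X$ and the coefficients in $\mathcal R$ change by $O(\delta^j)$, but these changes are multiplied by $\tau-1$ or by $\delta$. Thus $\mathcal R_j$ changes by $e^{-1}M_s\,\partial_s\rho_j$, where $M_s>0$ belongs to $E_s$. Choosing

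$$\partial_s\rho_j=-e\,\mathcal R_j/M_s,\qquad\rho_j(\cdot,0)=0$$

gives $\mathcal R=O(\delta^{j+1})$. Induction on $j$ completes the proof. ∎

### 4.2. Stability of the linearized step.

By (2.2), a small displacement of $\Sigma$ acts as a source concentrated on $\Sigma$. Let $E$ be any smooth set and $\mathcal H_\Sigma$ the surface measure. We call the solution of

$$\mathcal L_E(w,P)=(-\delta\varphi,\ \delta^{-1}\varphi)\,\mathcal H_\Sigma,\qquad w=P=0\ \text{ on }\Gamma,\tag{4.1}$$

the *response* to $\varphi\in L^2(\Sigma)$. On $L^2(\Sigma)$ define the commuting self-adjoint operators

$$K=\delta(-\Delta_\Sigma)^{1/2},\qquad\kappa=(1+K^2)^{1/2},\qquad\sigma=K+\kappa,$$

and

$$\mathcal A=(2\sigma-1)\sigma^{-2}e^{1-\kappa}=\big(1-(1-\sigma^{-1})^2\big)e^{1-\kappa}.$$

Since $\sigma\ge\kappa\ge1$, we have

$$\|\mathcal A\|_{L^2\to L^2}\le1.\tag{4.2}$$

**Proposition 4.2.** *Let $\Theta:\Sigma\to E$ be continuous with $\Theta(x)=x+\delta\nu(x)+O(\delta^2)$. For small $\delta$, the function $m=P-W$ of the response to $\varphi$ satisfies*

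$$\|m\circ\Theta+e^{-1}\mathcal A\varphi\|\le c\delta\|\varphi\|,\qquad\|m\circ\Theta\|_{L^\infty}\le c\delta^{-1}\|\varphi\|.$$

*For smooth $\varphi$, the traces of $W$, $P$, $\delta\partial_tW$ and $\delta\partial_tP$ from either side are bounded by $c\|\varphi\|$ in $L^2(\Sigma)$.*

*Proof.* By density, Lemma 2.1 and interior regularity, we may assume that $\varphi$ is smooth. The response is then smooth up to $\Sigma$ on either side. Let $a$ and $b$ be the traces of $W$ and $P$. Put $|f|_s=\|\kappa^sf\|$ and $B=|a|_1+|b|_1$. Remainders are measured in $L^2(\Sigma)$ unless stated otherwise. With $+$ for the side of $E$ and $-$ for that of $D$, (4.1) gives

$$\delta\partial_tW^+-\delta\partial_tW^-=-\varphi,\qquad\delta\partial_tP^+-\delta\partial_tP^-=\varphi.\tag{4.3}$$

*Step 1: the active side.* We compare $(W,P)$ with

$$W^0=\zeta e^{-\tau\kappa}a,\qquad P^0=\zeta e^{-\tau\kappa}\Big(b+\frac{\tau}{2\kappa}a\Big).$$

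By (3.3), $\varepsilon\Delta=\partial_\tau^2-K^2+\delta H\partial_\tau+\delta^3\tau Q$, where $Q$ is a tangential operator of second order with smooth coefficients. We have $\|\delta^2Qf\|\le c|f|_2$ and $\int_0^\infty(\tau\kappa)^{2i}\kappa^2e^{-2\tau\kappa}\,d\tau=c_i\kappa$. Hence $(W^0,P^0)$ solves (3.2), with $g=0$, up to a residual of $L^2(E)$-norm at most $c\delta^{3/2}B$.

For $Z\in H^2(E)\cap H^1_0(E)$,

$$\|Z\|+\delta\|\nabla Z\|+\delta^2\|D^2Z\|\le c\|(1-\varepsilon\Delta)Z\|.$$

Apply this first to $W-W^0$ and then to $P-P^0$. By the trace inequality at scale $\delta$, these differences and $\delta$ times their gradients are $O(\delta B)$ on each parallel surface with $0\le t\le2\delta$. In particular,

$$\delta\partial_tW^+=-\kappa a+O(\delta B),\qquad\delta\partial_tP^+=-\kappa b+\frac a{2\kappa}+O(\delta B).\tag{4.4}$$

*Step 2: the inactive side.* We use the following standard fact [2], [4, Chapters 10–11]. For a uniquely solvable elliptic boundary value problem on a smooth bounded domain, the maps from the boundary data to the traces of derivatives of the solution of the homogeneous equation are classical pseudodifferential operators. Their principal symbols are those of the half-space problem for the principal part.

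Put $\Lambda=(-\Delta_\Sigma)^{1/2}$. The Dirichlet-to-Neumann map of the Laplacian is then $\Lambda$ plus an operator of order zero. In $D$ we have $\Delta w=P$ and $\Delta P=-\beta w$, and transposition gives $\|w\|_{L^2(D)}\le c(\varepsilon\|a\|+\|b\|)$. So $P$ differs from the harmonic function with the same boundary values by $O(B)$ in $H^2(D)$. This yields

$$\delta\partial_tP^-=Kb+O(\delta B).\tag{4.5}$$

In the half-space $t<0$, the decaying biharmonic modes are $w=(c_0+c_1t)e^{|\xi|t+ix\cdot\xi}$. At $t=0$ they satisfy $\Delta w=2|\xi|\partial_tw-2|\xi|^2w$. The same fact, applied to the boundary value problem in (3.1), therefore gives

$$P=2\Lambda\partial_tw^--2\Lambda^2w+A_0\partial_tw^-+A_1w\quad\text{on }\Sigma,$$

with operators $A_i$ of order $i$. In terms of $a'=\delta\partial_tW^-$ this reads

$$b=2Ka'-2K^2a+O\big(\delta(\|a'\|+|a|_1)\big).\tag{4.6}$$

*Step 3: matching.* By (4.3) and (4.4), $a'=\varphi-\kappa a+O(\delta B)$. Thus (4.3)–(4.6) give

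$$\frac a{2\kappa}-\sigma b=\varphi+f_1,\qquad2K\sigma a+b=2K\varphi+f_2,$$

where $|f_1|_0+|f_2|_{-1}\le c\delta(B+\|\varphi\|)$. Using $2K\sigma=\sigma^2-1$ and $2\kappa\sigma=\sigma^2+1$, we solve this system:

$$a=2\kappa\sigma^{-2}\varphi+2\kappa\sigma^{-4}(f_1+\sigma f_2),\qquad b=\sigma^{-1}\Big(\frac a{2\kappa}-\varphi-f_1\Big).$$

Since $\kappa\le\sigma\le2\kappa$, it follows that

$$|a-2\kappa\sigma^{-2}\varphi|_1+|b+2K\sigma^{-2}\varphi|_1\le c\delta(B+\|\varphi\|).$$

For small $\delta$ this implies $B\le c\|\varphi\|$, and hence the bounds on the traces. On the surface $t=\delta$, Step 1 now gives

$$m=e^{-\kappa}\Big(b-a+\frac a{2\kappa}\Big)+O(\delta B)=(1-2\sigma)\sigma^{-2}e^{-\kappa}\varphi+O(\delta\|\varphi\|).$$

The main term equals $-e^{-1}\mathcal A\varphi$.

Finally, let $m^*(x)$ be the supremum of $|m|+\delta|\nabla m|$ over the ball $B_{\delta/2}(x+\delta\nu)$. Interior estimates for (3.2) at scale $\delta$ give

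$$m^*(x)^2\le c\delta^{-n}\int_{B_{3\delta/4}(x+\delta\nu)}W^2+P^2.$$

By Step 1, $\int_{\{0<t<2\delta\}}W^2+P^2\le c\delta\|\varphi\|^2$. Hence $\|m^*\|\le c\|\varphi\|$ and $\|m^*\|_{L^\infty}\le c\delta^{(1-n)/2}\|\varphi\|$. Since $|m(\Theta(x))-m(x+\delta\nu)|\le c\delta\,m^*(x)$, both estimates follow. ∎

### 4.3. Proof of Theorem 4.1.

Take $N=404$ in Proposition 4.1, and write $\rho^k=\rho(\cdot,k\delta,\delta)$ and $\Sigma^k=\partial F_{k\delta}$. For small $\delta$ the sets $F_{k\delta}$ are uniformly receding. Let $M^k\ge c$ be their functions $M$. We identify functions on the surfaces $\Sigma^k$ through the coordinate $x$.

We prove by induction that the lower active set is empty and

$$E^k=E[\rho^k+\delta\eta_k],\qquad\omega_k:=\|\eta_k\|_{L^\infty}\le\delta^{400}.\tag{4.7}$$

This holds for $k=0$ with $\eta_0=0$. Assume it up to the index $k$, and write $E=E^k$ and $F=F_{k\delta}$.

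*The next active set.* By (2.3),

$$\|m_E-m_F\|_{C^1}\le c\delta^{-20}\omega_k^{1/6}\le c\delta^{46}.\tag{4.8}$$

Therefore $m_E$ satisfies the pointwise statements of Lemma 3.2 for $F$. In particular, the next lower active set is empty. On each line $x=\text{const}$ the function $m_E$ has exactly one zero. It lies in the region $\frac12<\tau<\frac32$, where $\delta\partial_rm_E\ge c$. So $E^{k+1}=E[\rho^{k+1}+\delta\eta_{k+1}]$ with $\eta_{k+1}\in C^1$.

Let $\Theta$ map $(x,\rho^k(x))$ to $(x,\rho^{k+1}(x))$. This map satisfies the hypothesis of Proposition 4.2. By Proposition 4.1 and (4.8), $m_E\circ\Theta=O(\delta^{46})$, and hence $\eta_{k+1}=O(\delta^{46})$. The mean value theorem and Lemma 3.2(a) now give

$$\big(M^k+O(\delta)\big)\eta_{k+1}=-e\;m_E\circ\Theta.\tag{4.9}$$

*Linearization.* On $\Sigma^k$ put

$$\varphi=-(1+|\nabla\rho^k|^2)^{-1/2}\,m_F\,\eta_k=\big(M^k+O(\delta)\big)\eta_k.$$

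We integrate along the lines $x=\text{const}$ and use (4.8), the bound $\|m_F\|_{C^1}\le c\delta^{-2}$ and the embedding $H^2\subset C^{0,1/2}$. For $\psi\in H^2(\Omega)$ this gives

$$\Big|\int_\Omega(\chi_F-\chi_E)m_E\psi+\delta\int_{\Sigma^k}\varphi\psi\Big|\le c\delta^{-20}\omega_k^{7/6}\|\psi\|_{H^2}.$$

By the first identity in (2.2) and Lemma 2.1, the pair $(W_E-W_F,P_E-P_F)$ differs from the response to $\varphi$ by at most $c\delta^{-40}\omega_k^{7/6}$ in $L^2(\Omega)$. In the part of $F$ at distance more than $\delta/4$ from $\Sigma^k$, this difference solves (3.2) with $g=0$. Interior estimates cost a factor $\delta^{-n/2}$, and $\delta^{-42}\omega_k^{1/6}\le\delta^{24}$. Hence, with $m$ belonging to the response,

$$\|m_E\circ\Theta-m\circ\Theta\|_{L^\infty}\le c(\delta^N+\delta^{24}\omega_k).\tag{4.10}$$

*Accumulation of errors.* Put $X_k=\|M^k\eta_k\|_{L^2(\Sigma^k)}$. From one step to the next, $M^k$ and the surface measure change by factors $1+O(\delta)$. So (4.9), (4.10), Proposition 4.2 and (4.2) yield

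$$
\begin{aligned}
X_{k+1}&\le(1+c\delta)X_k+c(\delta^N+\delta^{24}\omega_k),\\
\omega_{k+1}&\le c\delta^{-1}X_k+c(\delta^N+\delta^{24}\omega_k).
\end{aligned}
$$

Thus $Y_k=X_k+\delta^2\omega_k$ satisfies $Y_{k+1}\le(1+c\delta)Y_k+c\delta^N$ with $Y_0=0$. Since $k\delta\le T$, we obtain $Y_{k+1}\le c\delta^{403}$ and $\omega_{k+1}\le c\delta^{401}$. This proves (4.7) for small $\delta$.

The first estimate of the theorem follows from $\rho^k=k\delta+O(\delta)$. The second follows from (2.3), Lemma 3.2(c) and the smooth dependence of (3.1) on the domain. ∎

## 5. Iteration numbers as $\varepsilon\to0$.

For a relative tolerance $\vartheta>0$ define

$$N(\varepsilon,\vartheta)=\inf\{k\ge1:\ \|u^k-u_\varepsilon\|\le\vartheta\|u_\varepsilon\|\}.$$

The function $\bar z=y_b-\bar y$ minimizes

$$j(z)=\tfrac12\|\Delta z\|^2+\tfrac\beta2\|z\|^2+\int_\Omega gz$$

over all $z\in H^2(\Omega)$ with $z=y_b$ on $\Gamma$ and $0\le z\le y_b-y_a$. For a smooth set $E$ and $Z\in H^2\cap H_0^1$, Green's formula gives

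$$j'(z_E)Z=\int_EgZ+\int_\Sigma(SZ+M\partial_tZ).\tag{5.1}$$

### 5.1. Starting near the solution.

We call the solution of $(P_0)$ *regular* if $\bar z=z_{E^*}$ for a smooth set $E^*$ which satisfies (i) and (ii) of Definition 3.1, and for which $M=0$ and $S>0$. By (5.1), the multiplier then has positive densities on $E^*$ and on $\partial E^*$.

**Theorem 5.1.** *Let the solution of $(P_0)$ be regular. Start Algorithm 2.1 from the $L$-neighborhood of $E^*$, where $L>0$ is fixed and sufficiently small. For every $T<L$ there is $\vartheta_0>0$ such that, for $\vartheta<\vartheta_0$ and $\varepsilon<\varepsilon_0(\vartheta)$,*

$$T\le\sqrt\varepsilon\,N(\varepsilon,\vartheta)\le L.$$

*Proof.* Here $E_s$ is the $(L-s)$-neighborhood of $E^*$. Outside $E^*$ we have $\bar z=S|t|^3/6+O(t^4)$. Hence $z_s-\bar z$ solves the homogeneous equation outside $E_s$, with data on $\partial E_s$ that are $O((L-s)^2)$ in every $C^k$-norm. It follows that $z_s-\bar z=O((L-s)^2)$ in $C^3(\bar\Omega\setminus E_s)$, and

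$$M_s=S\,(L-s)+O((L-s)^2).\tag{5.2}$$

In a fixed outer collar of $\partial E_s$ we have $-\partial_t^3z_s>0$, which together with $M_s>0$ gives $z_s>0$ there. The rest of (ii) follows from the uniform closeness of $z_s$ to $\bar z$.

Thus $E_s$ is receding for $0\le s<L$, and Theorem 4.1 applies for every $T<L$. The continuous function $s\mapsto\|\Delta z_s-\bar u\|$ is positive on $[0,L)$ and tends to zero as $s\to L$. Since $u_\varepsilon\to\bar u$, both inequalities follow. ∎

In this situation $\limsup_{\varepsilon\to0}\|v^1-\bar y\|=O(L^2)$, and $L$ can be arbitrarily small. Hence the radius on which [6, Theorem 4.1] guarantees a given contraction factor must tend to zero with $\varepsilon$.

### 5.2. The zero initial guess.

From now on $y_d$ is a positive constant and $v^0=0$. We keep $\Omega,\alpha,y_d,y_a$ fixed, take $y_b$ small, and set

$$\ell=(24\,\alpha\,y_b/y_d)^{1/4}.$$

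For small $\varepsilon$ both active sets of $v^0$ are empty, so $v^1$ belongs to the unconstrained solution $(\hat u,\hat y)$. This solution satisfies $-\alpha\Delta\hat u=y_d-\hat y$, with $\hat u=0$ on $\Gamma$. The function $(y_d-\hat y)^2+\alpha\hat u^2$ equals $y_d^2$ on $\Gamma$, and its Laplacian is $2|\nabla\hat y|^2+2\alpha|\nabla\hat u|^2\not\equiv0$. The maximum principle and Hopf's lemma give $\hat y>0$ in $\Omega$ and $\nabla\hat y\neq0$ on $\Gamma$.

Consequently $E_0=\{\hat y>y_b\}$ is a smooth set, and $E^1_a$ is empty. The set $E^1=\{\hat y+\varepsilon\hat u>y_b\}$ is an admissible initial set for Theorem 4.1, with the index shifted by one. For $0\le s\le2\ell$, the surface $\partial E_s$ is a normal graph over $\Gamma$. Its height $h_s$ is comparable to $s+y_b$, and $h_s=s+O(y_b)$ in every $C^k$-norm.

For $\gamma\ge0$ define $q_\gamma$ by

$$q_\gamma(0)=q_\gamma'(0)=0,\qquad q_\gamma''(\xi)=(1-\xi)\Big(3-\frac\gamma8+\frac{\gamma\xi}2\Big).$$

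Then $q_\gamma''''=-\gamma$, $q_\gamma(1)=1$ and $q_\gamma''(1)=0$.

**Lemma 5.1.** *Let $x\in\Gamma$, $0\le s\le2\ell$, $h=h_s(x)$ and $\gamma=24(s/\ell)^4$. Dilate $\Omega\setminus E_s$ about $x$ by the factor $1/h$, and let $\xi$ be the distance from the dilated surface $\partial E_s$. As $y_b\to0$, the function $z_s/y_b-q_\gamma(\xi)$ tends to zero in $C^3$ on bounded sets, uniformly in $x$ and $s$. In particular,*

$$M_s=\frac{y_b}{h^2}\Big(3-\frac\gamma8+o(1)\Big),\qquad S_s=\frac{y_b}{h^3}\Big(\frac{5\gamma}8-3+o(1)\Big).\tag{5.3}$$

*Proof.* The dilated domains converge smoothly on bounded sets to the slab $0<\xi<1$. The function $Z=z_s/y_b$ solves $\Delta^2Z+\beta h^4Z=-gh^4/y_b=-\gamma+o(1)$.

We first show that a bounded biharmonic function $Z$ in the slab vanishes if $Z=\partial_\xi Z=0$ at $\xi=0$ and $Z=\Delta Z=0$ at $\xi=1$. Let $\psi=\exp(-a\sqrt{1+|x'|^2})$, where $x'$ is the tangential variable. Testing with $\psi^2Z$ gives

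$$\|\Delta(\psi Z)\|^2\le ca\|\psi Z\|_{H^2}^2\le ca\|\Delta(\psi Z)\|^2,$$

so $Z=0$ on choosing $a$ small.

If $\sup|z_s|/y_b$ were unbounded, we could divide by the supremum and dilate near a maximum point. Schauder estimates would then produce a nonzero bounded solution of the homogeneous slab problem. Hence $z_s/y_b$ is bounded. By the same compactness and uniqueness, every limit is the corresponding $q_\gamma$. ∎

For $\gamma\le24$ we have $0<q_\gamma\le1$ on $(0,1]$. Hence, for each $\theta\in(0,1)$ and small $y_b$, Assumption 4.1 holds with $T=(1-\theta)\ell$.

**Theorem 5.2.** *Let $y_d>0$ be constant and $v^0=0$. There are $c,\vartheta_0>0$ such that, for $\vartheta<\vartheta_0$, $y_b<b_0(\vartheta)$ and $\varepsilon<\varepsilon_0(\vartheta,y_b)$,*

$$(1-c\vartheta^{2/3})\Big(\frac{24\alpha y_b}{y_d}\Big)^{1/4}\le\sqrt\varepsilon\,N(\varepsilon,\vartheta)\le\Big(\frac{24\alpha y_b}{y_d}\Big)^{1/4}.$$

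*Proof.* Let $\theta$ be small and $T=(1-\theta)\ell$. The constants below do not depend on $\theta$ or $y_b$, provided $y_b$ is small in terms of $\theta$. Put $Z=\bar z-z_T$ and $U=y_b\ell^{-3/2}$.

Since $z_T$ is feasible, $j'(\bar z)Z\le0$. Moreover $Z\ge0$ on $\bar E_T$. So (5.1) gives

$$\|\Delta Z\|^2\le-j'(z_T)Z\le\int_{\partial E_T}\big(M_T|\partial_tZ|-S_TZ\big).$$

By (5.3), $0<M_T\le c\theta y_b\ell^{-2}$ and $S_T\ge y_b\ell^{-3}$. The normal segments from $\partial E_T$ to $\Gamma$ have length comparable to $\ell$, and $Z=0$ on $\Gamma$. Taylor's formula along these segments gives

$$|\partial_tZ|\le c\ell^{-1}Z+\int|\partial_t^2Z|\,dt\quad\text{a.e. on }\partial E_T.$$

For small $\theta$ the first term is absorbed by $S_TZ$. Therefore

$$\|\Delta Z\|^2\le c\theta y_b\ell^{-2}\|D^2Z\|_{L^1(\Omega\setminus E_T)}\le c\theta U\|\Delta Z\|,$$

that is,

$$\|\bar u-\Delta z_T\|\le c\theta U.\tag{5.4}$$

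By Lemma 5.1, $\|\Delta z_T\|$ is comparable to $U$, and hence so is $\|\bar u\|$. Taking $\theta$ to be a small multiple of $\vartheta$, we obtain the upper bound from Theorem 4.1.

For the lower bound let $T_1=(1-\theta_1)\ell$, with $\theta_1\ge2\theta$ small. For $s\le T_1$ we have $\Delta z_s=0$ on $E_{T_1}$. For $\gamma\le24$ close to $24$ we have $q_\gamma''(\xi)\ge\xi$ on $[0,\frac12]$. So Lemma 5.1 and (5.4) give

$$\|\Delta z_s-\bar u\|\ge\|\Delta z_T\|_{L^2(E_{T_1})}-c\theta U\ge(c'\theta_1^{3/2}-c\theta)U.$$

Take $\theta_1$ to be a large multiple of $\vartheta^{2/3}$. The right-hand side then exceeds $2\vartheta\|\bar u\|$. The same holds for $\|u^1-\bar u\|$, because $u^1=\hat u$ is fixed while $U\to0$ as $y_b\to0$. Theorem 4.1 now yields $\sqrt\varepsilon N\ge T_1$. ∎

### 5.3. The complete run on a ball.

On a ball the front can be followed until it stops.

**Theorem 5.3.** *Let $\Omega$ be a ball, $y_d>0$ constant, $y_b$ fixed and sufficiently small, and $v^0=0$. Then $\{\hat y>y_b\}$ and $\{\bar y=y_b\}$ are concentric balls. Their radii differ by some $L>0$, and $L/\ell\to1$ as $y_b\to0$. For small $\varepsilon$, Algorithm 2.1 converges, and uniformly for $0<\vartheta\le\varepsilon^2$,*

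$$N(\varepsilon,\vartheta)=\frac L{\sqrt\varepsilon}+\frac12\log\frac1\varepsilon+O\Big(\log\log\frac1\vartheta\Big).$$

*Proof.* *Step 1: the limit problem.* All functions are radial, so $M_s$ and $S_s$ are numbers. By (5.3), $M_s$ has a first zero $L=(1+o(1))\ell$, and $S_s>0$ on $[0.9\ell,L]$. The $C^3$-convergence in Lemma 5.1 shows that Definition 3.1(ii) also holds on this interval.

Hence $E_s$ is receding for $s<L$. By (5.1), $z_L=\bar z$, and this solution is regular. Let $R_*$ be the radius of $E_L$. By Theorem 4.1, as long as the front stays a fixed distance away from $\partial E_L$, the set $E^k$ is a ball of radius

$$R_k=R_*+L-k\delta+O(\delta).\tag{5.5}$$

*Step 2: a step near $R_*$.* Consider a ball of radius $R\in[R_*,R_*+d_0]$, with $d_0$ small and fixed, and write $m_R$ for its function $m$. Define $\lambda$ by

$$M/S=\delta(2+\lambda).$$

By (5.2), $M/S$ vanishes at $R_*$, and its derivative in $R$ is $1+O(R-R_*)$. We assume $\lambda\ge-\frac18$.

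By (3.5), $w_1$ is $M$ times a smooth function. Up to $M$ times layer functions, $W_1=-2Se^{-\tau}$ and $P_1=-S\tau e^{-\tau}$. In $E$ the layer part of $m_R$ is therefore

$$\big(M(\tau-1)+\delta S(2-\tau)\big)e^{-\tau},$$

up to layer functions with coefficients $O(\delta M+\delta^2)$. In $D$, Taylor expansion of $w_0,\dots,w_3$ gives

$$-\varepsilon m_R=M\big(\tfrac12t^2+2\delta|t|+\delta^2\big)+S\big(\tfrac16|t|^3-3\delta^2|t|-2\delta^3\big)+O\big(M(|t|+\delta)^3+(|t|+\delta)^4\big).$$

As in Lemma 3.2, the lower bound stays inactive, and outside the shell $|\tau|<2$ the function $m_R$ is positive in $E$ and negative in $D$. As a function of $\tau$,

$$m_R=\delta S\big(\mu_\lambda+O(\delta(1+\lambda))\big)\quad\text{in }C^1[-2,2],\tag{5.6}$$

where

$$\mu_\lambda(\tau)=\begin{cases}\big((1+\lambda)\tau-\lambda\big)e^{-\tau},&\tau\ge0,\\ -\lambda+(1+2\lambda)\tau-\frac12(2+\lambda)\tau^2+\frac16\tau^3,&\tau\le0.\end{cases}$$

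The function $\mu_\lambda/(1+\lambda)$ has exactly one zero. It lies in $[-1,1]$ and is simple, uniformly in $\lambda$. So the next active set is again a ball. For $\lambda\ge0$, its radius $R'$ and its parameter $\lambda'$ satisfy

$$\frac{R-R'}\delta=\frac\lambda{1+\lambda}+O(\delta),\qquad\lambda'=\frac{\lambda^2}{1+\lambda}+O\big(\delta(1+\lambda)\big).\tag{5.7}$$

*Step 3: counting.* Fix a small $\lambda_*>0$. We start at an index with $R_k-R_*=d_0/2+O(\delta)$, where $\lambda_k$ is comparable to $1/\delta$. For small $d_0$, (5.7) shows that each step with $\lambda_k\ge1$ lowers $\lambda_k$ by an amount between $0.4$ and $1.1$ and keeps it positive. Boundedly many further steps lead to a first index $k_*$ with $0<\lambda_{k_*}<\lambda_*$.

Along these $O(1/\delta)$ steps,

$$\log\frac{1+\lambda_k}{1+\lambda_{k+1}}=\frac1{1+\lambda_k}+O\big((1+\lambda_k)^{-2}+\delta\big).$$

Summation gives $\sum(1+\lambda_k)^{-1}=\log(1/\delta)+O(1)$. Summing the first relation in (5.7) and using (5.5), we find

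$$k_*=L/\delta+\log(1/\delta)+O(1).\tag{5.8}$$

*Step 4: convergence.* Put $\Phi(R)=m_R(R)/\delta$. For $|\lambda|\le\frac18$, (5.6) gives $\Phi=-S\lambda+O(\delta)$ and $|R-R'|\le c\delta|\Phi(R)|$. It also shows that $m_R$ is monotone between $R$ and $R'$.

On either side of the sphere, (2.1) is a linear ordinary differential system that does not depend on $R$. The uniquely solvable matching conditions depend smoothly on $R$. Thus $m_R(\varrho)$ is continuous in $R$, and smooth for $R\neq\varrho$. By (2.2), $\partial_Rm_R$ belongs to the response to the constant $\Phi(R)$. The trace bounds of Proposition 4.2 and the radial equations in the variable $\tau$ give

$$|\partial_Rm_R(\varrho)|\le c|\Phi(R)|\qquad\text{for }0<|\varrho-R|\le2\delta.$$

Let $\Phi^*$ be the maximum of $|\Phi|$ between $R$ and $R'$. Integrating the last bound and using $m_R(R')=0$, we obtain

$$\Phi^*\le|\Phi(R)|+c|\Phi(R)|\Phi^*,\qquad|\Phi(R')|\le c|\Phi(R)|\Phi^*.$$

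Hence $|\Phi(R')|\le c\,\Phi(R)^2$ once $|\Phi(R)|$ is small.

For small $\lambda_*$, the parameters $\lambda_k$ with $k\ge k_*$ therefore stay in $[-\frac18,\frac18]$. The radii converge to some $R_\varepsilon$, with

$$|R_{k_*+i}-R_\varepsilon|\le c\delta\,2^{-2^i},\qquad\Phi(R_\varepsilon)=0.$$

The ball of radius $R_\varepsilon$ is a fixed point of the algorithm, so it yields the solution $v_\varepsilon$ of $(P_\varepsilon)$. By (2.3) and $\vartheta\le\varepsilon^2$, we get $N\le k_*+O(\log\log(1/\vartheta))$.

Conversely, let $1\le k<k_*$. Since $\lambda=O(\delta)$ at $R_\varepsilon$, the set $E^k$ contains the shell with radii $R_\varepsilon+\lambda_*\delta/4$ and $R_\varepsilon+\lambda_*\delta/2$. On this shell $v^{k+1}=y_b$, whereas $y_b-v_\varepsilon=-\varepsilon m_{R_\varepsilon}\ge c\delta^3$ by (5.6). Thus

$$\|u^{k+1}-u_\varepsilon\|\ge c\|v^{k+1}-v_\varepsilon\|\ge c\delta^{7/2}>\vartheta\|u_\varepsilon\|.$$

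Since also $u^1=\hat u\neq\bar u$, we have $N>k_*$. Now (5.8) gives the claim. ∎

Up to its remainder, the recursion $\lambda\mapsto\lambda^2/(1+\lambda)$ in (5.7) contains no data of the problem. It describes both the march at constant speed for large $\lambda$ and the quadratic convergence, which begins only within $O(\sqrt\varepsilon)$ of the free boundary.

### 5.4. Passage to fine meshes.

Fix $\varepsilon$. Let $C_h$ be affine maps on $L^2(\Omega)$ with $C_h(0)\to C(0)$ and $C_h'\to C'$ in operator norm as $h\to0$. On convex domains, standard error estimates give this for the finite element discretization of [6]. Let $v_h^k$ be the iterates of Algorithm 2.1 with $C_h$ in place of $C$.

**Proposition 5.1.** *If $v_h^k\to v^k$ in $L^2(\Omega)$ and the set $\{-C(v^k)\in\{y_a,y_b\}\}$ has measure zero, then $v_h^{k+1}$ is well-defined for small $h$ and converges to $v^{k+1}$.*

*Proof.* With $\mathcal I$ denoting the inactive set, the step reads

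$$v+\chi_{\mathcal I}C(v)=y_b\chi_{E^k}+y_a\chi_{E_a^k}.$$

By hypothesis the discrete characteristic functions converge in measure, and hence strongly as multiplication operators. Since $C'$ is compact, $\chi_{\mathcal I_h}C_h'\to\chi_{\mathcal I}C'$ in norm. The operator $\mathrm{id}+\chi_{\mathcal I}C'$ is invertible, and the claim follows. ∎

For all iterates considered in Theorems 5.1–5.3, the set in Proposition 5.1 is empty or a $C^1$ hypersurface. Suppose that the discrete initial iterates converge to the continuous one, and measure the errors against $u_\varepsilon$. Then, for $h<h_0(\varepsilon,\vartheta)$, the discrete iteration number lies between $N(\varepsilon,2\vartheta)$ and $N(\varepsilon,\vartheta/2)$. The three theorems therefore describe the value at which the iteration number settles under mesh refinement.

## REFERENCES

[1] M. Bergounioux and K. Kunisch. Primal-dual strategy for state-constrained optimal control problems. *Comput. Optim. Appl.*, 22:193–224, 2002.

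[2] L. Boutet de Monvel. Boundary problems for pseudo-differential operators. *Acta Math.*, 126:11–51, 1971.

[3] L. C. Evans. Convergence of an algorithm for mean curvature motion. *Indiana Univ. Math. J.*, 42:533–557, 1993.

[4] G. Grubb. *Distributions and Operators*. Springer, New York, 2009.

[5] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13:865–888, 2003.

[6] M. Hintermüller, F. Tröltzsch, and I. Yousept. Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems. *Numer. Math.*, 108:571–603, 2008.

[7] M. Hintermüller and M. Ulbrich. A mesh-independence result for semismooth Newton methods. *Math. Program.*, 101:151–184, 2004.

[8] M. Hintermüller and I. Yousept. A sensitivity-based extrapolation technique for the numerical solution of state-constrained optimal control problems. *ESAIM Control Optim. Calc. Var.*, 16:503–522, 2010.

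[9] B. Merriman, J. K. Bence, and S. J. Osher. Motion of multiple junctions: a level set approach. *J. Comput. Phys.*, 112:334–363, 1994.

[10] C. Meyer, A. Rösch, and F. Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006.

[11] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. Preprint, arXiv:2607.26622, 2026.

[12] G. Strang. Accurate partial difference methods II. Non-linear problems. *Numer. Math.*, 6:37–46, 1964.

[13] M. I. Vishik and L. A. Lyusternik. Regular degeneration and boundary layer for linear differential equations with small parameter. *Uspekhi Mat. Nauk*, 12(5):3–122, 1957.
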